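# THE PRICE OF RANDOM NODES IN QUADRATURE OF HIGH ORDER

Claude

*Autonomous unpublished manuscript*

We consider the best possible approximation of the integral of a function on $[0,1]$ from its values at $n$ independent uniform points. The $r$-th derivative is bounded in $L_s$, $1<s\le\infty$, and $r$ tends to infinity with $n$. We determine the worst-case error up to a factor $e^{o(r)}$, and hence the exact limiting number of random nodes needed to replace one equidistant node. For $r=o(\log n)$ this number is an explicit constant, about 3.65 if $s=\infty$ and 5.25 if $s=2$. For periodic functions we cover the whole range $r=o(n)$: there is a phase transition at a multiple of $\log n$, after which the number decreases to 2. For $s=\infty$ we also determine, to the same precision, the minimax error when the integrand is fixed before the nodes are drawn.

**Key words:** Numerical Integration, Random Nodes, Large Deviations, Harmonic Measure.

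**AMS subject classifications:** 65D30, 41A55, 60F10, 31A15.

## 1. Introduction and Main Results

Let $U_1,\dots,U_n$ be independent uniform-$(0,1)$ random variables, and assume that a real function $f$ is known only at these nodes and at 0 and 1. We want to recover
$$I:=\int_0^1 f(x)\,dx .$$
Einmahl and van Zuijlen [5] found that random nodes multiply the limiting error of the trapezoidal rule by 6 (for this rule, see also [13]). The error is of order $n^{-2}$, so $\sqrt6$ random nodes do the work of one equidistant node. For Simpson's rule they obtained an error of order $n^{-3-1/2}$, where the factor $n^{-1/2}$ comes from random cancellation. They did not pursue formulas of higher order. We ask what random nodes cost when the integrand is very smooth and the *best* rule is used.

For $1<s\le\infty$, let $W^r_s$ be the class of functions on $[0,1]$ with $f^{(r-1)}$ absolutely continuous and $\|f^{(r)}\|_s\le1$. Let $\widetilde W^r_s$ be the corresponding class of 1-periodic functions, and define $q$ by $1/q+1/s=1$. For such a class $\mathcal F$ and given nodes, the smallest worst-case error of an estimator $I_n$ is
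$$e_n(\mathcal F):=\inf_{I_n}\sup_{f\in\mathcal F}|I_n-I|=\sup\Big\{\int_0^1 f:\ f\in\mathcal F,\ f=0\text{ at }0,U_1,\dots,U_n,1\Big\}.\tag{1}$$
The equality is Smolyak's lemma, which also shows that a weighted sum of the observations is optimal (see, e.g., Novak [11]).

Write $\langle\cdot\rangle$ for the average over $\theta\in(0,\pi)$, and for $p\ge0$ put
$$R_p(\theta)=4\sum_{j\text{ odd}}\frac{\sin j\theta}{j+p},\qquad \gamma_p=\exp\big(-\langle\log R_p\rangle\big).\tag{2}$$

**Theorem 1:** *Let $1<s\le\infty$. If $r=r_n\to\infty$ and $r=o(\log n)$, then*
$$n\,e_n(W^r_s)^{1/r}\xrightarrow{P}\gamma_q,\quad\text{as }n\to\infty .$$

For equidistant nodes the limit is $1/(2\pi)$; see Remark 1. Hence one equidistant node is worth $2\pi\gamma_q$ random ones. Summing the series gives $R_0=\pi$ and
$$R_1=(\pi-2\theta)\cos\theta+2\sin\theta\log(2\sin\theta),\qquad R_2=4\sin\theta+\pi\cos2\theta-2\sin2\theta\log\cot\tfrac\theta2 .$$
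Numerically, $2\pi\gamma_1\approx3.65$ and $2\pi\gamma_2\approx5.25$.

The loss is caused by rare intervals, of length of order $r/n$, on which the sample is too thin. When $r$ grows faster, the most damaging intervals no longer occur. To describe this without end effects, we pass to periodic functions. Put $\gamma_q(0)=\gamma_q$ and
$$\gamma_q(\beta)=\inf_{0<p\le q}\gamma_p\exp\Big\{\frac1\beta\Big(\frac1p-\frac1q\Big)\Big\},\qquad 0<\beta\le\infty.\tag{3}$$

**Theorem 2:** *Let $1<s\le\infty$. If $r\to\infty$, $r=o(n)$ and $r/\log n\to\beta\in[0,\infty]$, then*
$$n\,e_n(\widetilde W^r_s)^{1/r}\xrightarrow{P}\gamma_q(\beta),\quad\text{as }n\to\infty .$$

Let $H_p=p^2\,\frac{d}{dp}\log\gamma_p$. We will see that $H_p$ is nondecreasing, and positive for $p>0$. Differentiation in (3) then shows that $\gamma_q(\beta)=\gamma_q$ exactly when $\beta\le1/H_q$. Beyond this point the price decreases to $2\pi\gamma_q(\infty)=2$.

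In (1) the integrand may depend on the nodes. If it is fixed beforehand, as in [5], random cancellation can be exploited. The next result shows how far.

**Theorem 3:** *Let either $\mathcal F=W^r_\infty$, with $r$ as in Theorem 1 and $\beta=0$, or $\mathcal F=\widetilde W^r_\infty$, with $r$ as in Theorem 2. For $\gamma>0$ consider*
$$\sup_{f\in\mathcal F}\ \mathbb P\big(|I_n-I|>\gamma^r n^{-r-1/2}\big).\tag{4}$$
*If $\gamma>\gamma_2(\beta)$, there are estimators for which (4) tends to 0. If $\gamma<\gamma_2(\beta)$, then (4) tends to 1 for every sequence of estimators, linear or not.*

**Remark 1:** On $\widetilde W^r_s$ the equidistant rectangle rule is optimal among all $n$-point rules, and its error is $(2\pi n)^{-r}$ up to bounded factors; see Zhensykbaev [14]. On $W^r_s$, apply the Euler–Maclaurin formula to a function vanishing on the grid. The end corrections add $O((r/n)^{1/q}(e/n)^r)$, which is negligible for $r=o(\log n)$.

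**Remark 2:** For fixed $r$, the order $n^{-r}$ in (1) is due to Hinrichs et al. [7] and, in all dimensions, to Krieg and Sonnleitner [9]. The order $n^{-r-1/2}$ for a fixed integrand was obtained by Krieg, Novak and Sonnleitner [8]. These results involve unspecified constants depending on $r$. Remark 6 of [8] asks about the asymptotic constants and gives an example of smoothness one. Our theorems determine the exponential growth in $r$ on the interval; they do not give the constant for any fixed $r$. Since $r_n$ may grow arbitrarily slowly, Theorem 1 does imply that for every $\varepsilon>0$,
$$\lim_{r\to\infty}\limsup_{n\to\infty}\mathbb P\big(|n\,e_n(W^r_s)^{1/r}-\gamma_q|>\varepsilon\big)=0 .$$

**Remark 3:** If the nodes have a continuous density on $[0,1]$ with minimum $\kappa>0$, the limits in Theorems 1 and 2 are divided by $\kappa$. Indeed, with probability tending to 1 the sample contains a uniform sample of size $\lfloor(1-\varepsilon)\kappa n\rfloor$, which gives the upper bound. For the lower bound, place the blocks used in Section 2 in an interval where the density is at most $(1+\varepsilon)\kappa$. So the uniform density is the unique best one among these, in line with Remark 1 of [5].

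**Remark 4:** The upper bounds are reduced to an extremal problem for planar domains. The reduction uses almost analytic extension (Dyn'kin [4]) and Vol'berg's device [12] of working on the set where the extension dominates its $\bar\partial$-derivative. We solve the extremal problem with Baernstein's star function [1]; the comparison domains are those of Gross [6]. The transition in (3) is of the type found in Derrida's random energy model [2].

## 2. Proofs

Constants $C$ and $c$ are positive and do not depend on $n$ or $r$. From $4\sum_{j\text{ odd}}j^{-1}t^j\sin j\theta=2\arctan\frac{2t\sin\theta}{1-t^2}$ we obtain
$$R_p(\theta)=\int_0^1t^p\,d_t\Big(2\arctan\frac{2t\sin\theta}{1-t^2}\Big).$$
Hence $0<R_p(\pi/2)\le R_p(\theta)\le\pi$, and $\dot R_p:=\partial R_p/\partial p$ is negative. By (2), $\dot R_p$ is bounded. Thus $\gamma_p$ is increasing and continuously differentiable on $[0,\infty)$.

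A *profile* is a smooth function $Y(\theta)=\sum_{j\text{ odd}}c_j\sin j\theta$ that is nonnegative on $(0,\pi)$ and not identically zero. We associate with it $\Phi(\zeta)=\sum c_j\zeta^j$. Then $\operatorname{Im}\Phi(e^{i\theta})=Y(\theta)$, so $\operatorname{Im}\Phi>0$ in the open upper half of the unit disc, and $\Phi'>0$ on $(-1,1)$. Termwise integration gives
$$\int_{-1}^1(1-|t|^p)\,\Phi'(t)\,dt=\sum\frac{2p\,c_j}{j+p}=p\,\langle YR_p\rangle.\tag{5}$$
We will also use
$$1+\log y-yR\le-\log R\qquad(y,R>0),\tag{6}$$
with equality at $y=1/R$.

There are profiles of the form
$$Y(\theta)=\sin\theta\,|Q(e^{2i\theta})|^2,\qquad Q\text{ a real polynomial without zeros in }|\zeta|\le1,\tag{7}$$
for which $Y-1/R_p$ and $\log(YR_p)$ are arbitrarily small in $L_1(0,\pi)$. To find them, take $A$ large, approximate $\min\{A,1/(R_p\sin\theta)\}$ uniformly by a polynomial in $\cos2\theta$, and apply the Fejér–Riesz theorem. By (5) and (6), it follows that $p\log\gamma_p$ is the supremum over these profiles of $p\langle1+\log Y\rangle-\int(1-|t|^p)\Phi'$. It is therefore convex in $p$, so $H_p$ is nondecreasing.

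Write $\zeta=\xi+i\eta$. Let $\Omega$ be a bounded domain that contains 0 and is symmetric about the real axis. Let $\omega$ be its harmonic measure at 0, and put
$$g(z)=\int\log|z-\zeta|\,d\omega(\zeta)-\log|z|.$$
Then $g\ge0$ everywhere and $g=0$ outside $\overline\Omega$. Let $Y_\Omega$ be the odd nondecreasing function on $(-\pi/2,\pi/2)$ whose distribution, for uniform $\theta$, is that of $\eta$ under $\omega$. Extend it by $Y_\Omega(\pi-\theta)=Y_\Omega(\theta)$.

**Lemma 1:** *For every such $\Omega$ and every $p>0$,*
$$\int_{\mathbb R}\big(1-e^{-pg(x)}\big)\,dx\ \ge\ p\,\langle Y_\Omega R_p\rangle .$$

**Proof:** For $\ell\ge0$ and real $y$, put
$$u(\ell+iy)=\pi|y|+\max_{|E|=2\ell}\int_Eg(x+iy)\,dx .$$
This function is continuous, because $y\mapsto g(\cdot+iy)$ is continuous into $L_1(\mathbb R)$. We have $u(iy)=\pi|y|$. Integrating the logarithms along a horizontal line gives
$$u(\ell+iy)\le\pi|y|+\int_{\mathbb R}g(x+iy)\,dx=\pi\int|y-\eta|\,d\omega=\int_{-\pi/2}^{\pi/2}|y-Y_\Omega(\theta)|\,d\theta.\tag{8}$$

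The function $u$ is subharmonic for $\ell>0$. We recall the argument (cf. [1]). Let $E$ be a bounded maximizing set at $\ell+iy$. The function
$$v(z)=\pi|\operatorname{Im}z|+\int_Eg(z+x)\,dx$$
is subharmonic, since its Laplacian is at least $2\pi(1-1_{-E})$ times length measure on $\mathbb R$.

For small $\tau>0$ we have $|(E+\tau)\cap(E-\tau)|\le2\ell-2\tau$. This is clear if $E$ is essentially an interval. Otherwise a density point of the complement lies between two density points of $E$. Then all but a fraction $o(1)$ of the progressions $x+2\tau\mathbb Z$ leave $E$ at least twice, which gives the inequality.

So we can write $1_{E+\tau}+1_{E-\tau}=1_A+1_B$ with $|A|=2\ell-2\tau$ and $|B|=2\ell+2\tau$. For all $y'$, therefore,
$$v(\tau+iy')+v(-\tau+iy')\le u(\ell+\tau+iy')+u(\ell-\tau+iy').$$
Since $u(\ell+iy)=v(iy)$, averaging over a small circle proves that $u$ is subharmonic.

Now choose a profile $Y$, nondecreasing on $[-\pi/2,\pi/2]$, with $\int_{-\pi/2}^{\pi/2}|Y-Y_\Omega|\le\varepsilon$. The harmonic function $\operatorname{Re}(\zeta\Phi')$ equals $Y'\ge0$ on the right semicircle and vanishes on the imaginary axis. It is therefore nonnegative on the right half-disc. Integrating along radii, we see that $\Phi$ maps this half-disc into the right half-plane.

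On the half-disc consider the harmonic function
$$\Psi(\zeta)=-2\operatorname{Re}\int_0^\zeta\Phi'(w)\log w\,dw .$$
On the imaginary axis, $\Psi=\pi|\operatorname{Im}\Phi|=u\circ\Phi$. On the semicircle,
$$\Psi(e^{i\theta})=\int_{-\pi/2}^{\pi/2}|Y(\theta)-Y(\theta')|\,d\theta',$$
because both sides have derivative $2\theta Y'(\theta)$ and agree at $\pi/2$. By (8) and the maximum principle, $u\circ\Phi\le\Psi+\varepsilon$. In particular, for $0\le t\le1$,
$$\int_Eg\le\int_{-t}^t\log\frac1{|w|}\,\Phi'(w)\,dw+\varepsilon\qquad\text{if }|E|=2\Phi(t).$$
Also, $|\int_{\mathbb R}g-\Psi(1)|\le\varepsilon$ by (8).

Let $a>0$ and $E=\{x:g(x)>a\}$. Using the first of these facts if $|E|\le2\Phi(1)$, and the second otherwise, we get
$$\int_{\mathbb R}(g-a)_+\le\int_{-1}^1\Big(\log\frac1{|t|}-a\Big)_+\Phi'(t)\,dt+\varepsilon .$$
Subtracting this from the total integrals yields
$$\int_{\mathbb R}\min(g,a)\ge\int_{-1}^1\min\Big(\log\frac1{|t|},a\Big)\Phi'(t)\,dt-2\varepsilon .$$
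Multiply by $p^2e^{-pa}$, integrate over $a>0$, apply (5), and let $\varepsilon\to0$. $\square$

Let $M$ be the centered Hardy–Littlewood maximal operator. In the non-periodic case $f^{(r)}$ is extended by zero. In either case define
$$\lambda(x)=\sup\{|f(x)|:\ f(U_1)=\dots=f(U_n)=0,\ Mf^{(r)}(x)\le1\}.$$

**Lemma 2:** *Let $p>0$, $r\to\infty$ and $r=o(n)$. Then, for large $n$:*

*(a) $\mathbb E\lambda(x)^p\le(C/n)^{pr}$ for all $x$.*

*(b) If $\gamma>\gamma_p$, then $\mathbb E\lambda(x)^p\le(\gamma/n)^{pr}$ for $Kr/n\le x\le1-Kr/n$, where $K$ depends only on $p$ and $\gamma$. In the periodic case this holds for all $x$.*

**Proof:** Let $f$ be as in the definition of $\lambda(x)$, and suppose that $[x-\rho,x+\rho]$ contains $r$ nodes. By Rolle's theorem $f^{(j)}$ has $r-j$ zeros there. Hence $|f^{(r-1)}|\le2\rho$ on this interval, and the error formula for polynomial interpolation gives
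$$|f^{(j)}|\le(2\rho)^{r-j}/(r-1-j)!,\qquad 0\le j<r.\tag{9}$$
The smallest such $\rho$ is stochastically at most the $r$-th uniform order statistic, whose $k$-th moment is at most $((r+k)/n)^k$. This proves (a).

For (b), fix a small $\delta>0$ and put $K=\delta^{-3}$ and $m=r-2$. Let $\mathcal Y$ be the set of $y\in(-K,K)$ for which $x+my/n$ is a node. Let $\mathcal E$ be the event that $|\mathcal Y|\ge r$ and
$$\sum_{y\in\mathcal Y}\frac{\delta^2}{(y-\xi)^2+\delta^2}\le m\qquad\text{for all }|\xi|\le K.\tag{10}$$
The first condition fails with probability at most $e^{r-Km}$. If (10) fails, the sum exceeds $m/2$ at a point of a grid of mesh $\delta$. Chernoff's bound with parameter $\log(1/\delta)$ then gives
$$\mathbb P(\mathcal E^c)\le C_\delta(e^\pi\sqrt\delta)^m.$$
By (a) with $2p$ and the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $o((\gamma_p/n)^{pr})$ if $\delta$ is small. From now on we work on $\mathcal E$, where $|\mathcal Y|\le4mK/\delta$.

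Put
$$\varphi(\xi)=\frac{m!}{2K}\Big(\frac nm\Big)^rf\Big(x+\frac{m\xi}n\Big),\qquad|\xi|\le K .$$
Then $|\varphi^{(m+1)}|\le m!$ by (9), and $|f(x)|\le2Km^2e^mn^{-r}|\varphi(0)|$. Assume $\varphi(0)\ne0$. After adding an arbitrarily small multiple of $\prod_{y\in\mathcal Y}(\xi-y)$, we may assume that the zeros in $\mathcal Y$ are simple and that $|\varphi^{(m+1)}|\le2\,m!$. Define
$$F(\xi+i\eta)=\sum_{j=0}^m\varphi^{(j)}(\xi)\frac{(i\eta)^j}{j!}.$$
On the disc $|\zeta|\le K$ we have $|\bar\partial F|\le|\eta|^m$. Arguing as for (9), we also have $|F|\le6K(3K)^m$ there.

Let $\Omega$ be the component containing 0 of the interior of $\{|\zeta|\le K:\ |F(\zeta)|\ge|\eta|^m\}$. It is symmetric about $\mathbb R$, and $|F|=|\eta|^m$ on the part of $\partial\Omega$ inside the disc. Near a point $y\in\mathcal Y$, the ratio $|F(\zeta)|/|\zeta-y|$ is bounded away from zero. So either $y\in\Omega$, or $y\notin\overline\Omega$ and $g(y)=0$.

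In $\Omega$ we have $\bar\partial F=\alpha F$ with $|\alpha|\le1$. The Cauchy transform $\sigma$ of $\alpha1_\Omega$ is continuous and satisfies $|\sigma|\le2K$ and $\bar\partial\sigma=\alpha1_\Omega$. Hence $Fe^{-\sigma}/\prod_{y\in\mathcal Y\cap\Omega}(\zeta-y)$ is holomorphic in $\Omega$ and continuous on $\overline\Omega$. Its log-modulus at 0 is at most the $\omega$-average of its log-modulus, and so
$$\log|\varphi(0)|\le C_\delta+m\int\log|\eta|\,d\omega-\sum_{y\in\mathcal Y}g(y)+m\int_{|\zeta|=K}\log\frac{3K}{|\eta|}\,d\omega.\tag{11}$$

We first bound the last integral. Since $\int\operatorname{Re}\zeta^2\,d\omega=0$,
$$K^2\,\omega(|\zeta|=K)\le2\int\eta^2d\omega\le2K\langle Y_\Omega\rangle .$$
On the circle, $\omega$ is dominated by normalized arc length. By the Cauchy–Schwarz inequality, the integral is at most $C(\langle Y_\Omega\rangle/K)^{1/2}\le\delta(1+\langle Y_\Omega\rangle)$, where $C$ is absolute.

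Next we move $\omega$ away from the real axis. By (10), $m\log\eta-\sum_y\log|y-\xi-i\eta|$ is nondecreasing in $\eta\in(0,\delta]$. Put
$$g_\delta(y)=\int\log\big|y-\xi-i\max(|\eta|,\delta)\big|\,d\omega-\log|y|,\qquad b=\delta+\langle\log(Y_\Omega+\delta)+\delta Y_\Omega\rangle .$$
Then (11) implies
$$\log|\varphi(0)|\le C_\delta+mb-\sum_{y\in\mathcal Y}g_\delta(y).\tag{12}$$
Since $g_\delta\ge g$, Lemma 1 and (6) give
$$1+b-\frac1p\int_{-K}^K(1-e^{-pg_\delta})\le(1+\pi)\delta-\langle\log(R_p-\delta)\rangle.\tag{13}$$

Finally we remove the dependence of $\Omega$ on the sample. Let $\Omega$ range over all symmetric domains in the disc that contain 0. The numbers $b$ are bounded, and the functions $g_\delta+\log|\cdot|$ are uniformly bounded and uniformly Lipschitz on $[-K,K]$. By the Arzelà–Ascoli theorem, finitely many of the pairs $(b,g_\delta)$, chosen independently of $n$, approximate every pair uniformly within $\delta^2/(4K)$. So (12) holds with one of these pairs, after adding $2m\delta$ on the right.

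For a fixed pair, independence of the nodes gives
$$\mathbb E\exp\Big(-p\sum_{y\in\mathcal Y}g_\delta(y)\Big)\le\exp\Big(-m\int_{-K}^K(1-e^{-pg_\delta})\Big).$$
Summing over the finitely many pairs and using (13), we obtain
$$\mathbb E[\lambda(x)^p;\mathcal E]\le C_\delta\,m^{2p}n^{-pr}\exp\big\{pm\big(7\delta-\langle\log(R_p-\delta)\rangle\big)\big\}.$$
For small $\delta$ this proves (b). $\square$

The lower bounds rest on the next lemma. In it, $h=\sum_{j\ge0}h_j\zeta^j$ has real summable coefficients, $\|h\|_\infty$ is the supremum norm on the unit disc, and $\|h\|_*^2=\sum(j+2)^4h_j^2$. Note that $\|h\|_\infty\le\|h\|_*$. Put $a_p=\frac{d}{dp}(p\log\gamma_p)$.

**Lemma 3:** *Let $p\ge0$ and $\varepsilon>0$. There exist $L>0$ and, for all large $r$, a non-random linear map $h\mapsto f_h\in C^r(\mathbb R)$ with the following properties.*

*(a) $f_h$ vanishes outside $[-Lr,Lr]$, and $\|f_h^{(r)}\|_\infty\le\|h\|_\infty$.*

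*(b) For a Poisson process of rate 1, with probability at least $\frac12e^{-r(H_p+p\varepsilon)}$ there is an $h$ with $\|h\|_*\le1$ such that $f_h$ vanishes at all points of the process and $\int f_h\ge e^{r(a_p-\varepsilon)}$.*

**Proof:** Take a profile (7), put $L=\Phi(1)$, and let $G(\zeta)=\frac12(1-\zeta^2)Q(\zeta^2)^2$. Then $|G|=|\operatorname{Im}\Phi|$ on the unit circle, and $\log G(0)=\langle\log Y\rangle$. Define
$$f_h(x)=\frac{r^r}{r!}\,\frac1{2\pi i}\oint_{|\zeta|=1}\frac{G(\zeta)^{r+1}h(\zeta)}{\Phi(\zeta)-x/r}\,d\zeta .$$
Since $|\Phi-x/r|\ge|G|$ on the circle, we can differentiate $r$ times under the integral, and $|f_h^{(r)}|\le\|h\|_\infty$.

In the closed disc, $\Phi$ is real only on $[-1,1]$. By the residue theorem, $f_h(x)=0$ for $|x|>Lr$, which proves (a). In the same way, for $|t|<1$,
$$f_h(r\Phi(t))=\frac{r^r}{r!}\,\frac{G(t)^{r+1}h(t)}{\Phi'(t)},\qquad\text{so that}\qquad\int f_h=\frac{r^{r+1}}{r!}\int_{-1}^1G^{r+1}h\,dt.\tag{14}$$

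In the variable $t$, the points in $(-Lr,Lr)$ form a Poisson process $X$ on $(-1,1)$ with intensity $r\Phi'(t)$. Let $\mathbb P'$ be the law under which the intensity is $r|t|^p\Phi'(t)$ instead. Then
$$\frac{d\mathbb P'}{d\mathbb P}=\exp\Big(r\int_{-1}^1(1-|t|^p)\Phi'\,dt\Big)\prod_{v\in X}|v|^p.$$
For $A\subset X$ write $B_A(\zeta)=\prod_{v\in A}(\zeta-v)/(1-v\zeta)$. By the law of large numbers, (5), and the derivative of (5) in $p$, we have in $\mathbb P'$-probability
$$\frac1r\log\frac{d\mathbb P'}{d\mathbb P}\to-p^2\langle Y\dot R_p\rangle,\qquad 1+\frac1r\log|G^{r+1}B_X|(0)\to\langle1+\log Y-YR_p-pY\dot R_p\rangle .$$
For $Y=1/R_p$ these limits equal $H_p$ and $a_p$. We choose the profile so that they are within $p\varepsilon/2$ and $\varepsilon/2$ of those values. (For $p=0$, $\mathbb P'=\mathbb P$.)

By (14), it now suffices to find, with $\mathbb P'$-probability tending to 1, a function $h$ vanishing on $X$ such that
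$$\|h\|_*\le e^{o(r)},\qquad\Big|\int_{-1}^1G^{r+1}h\,dt\Big|\ge e^{-o(r)}|G^{r+1}B_X|(0).\tag{15}$$
The difficulty is that $B_X$ oscillates. We first delete a few zeros to prevent cancellation, and then restore them.

Put $k=\lceil r^{1/3}\rceil$, $\delta=r^{-3/4}$ and $D=\lceil r^{7/8}\rceil$. With $\mathbb P'$-probability tending to 1:

- $k\le|X|\le Cr$;
- all points of $X$ are at distance at least $r^{-2}$ from $\pm1$;
- no interval of length $r^{-7/10}$ contains $k$ points of $X$;
- $|G^{r+1}B_X|(0)\ge e^{-Cr}$.

Choose a $k$-point set $S\subset X$ and $t^*\in[-1,1]$ that jointly maximize $|G^{r+1}B_{X\setminus S}|(t^*)$, and put $V=G^{r+1}B_{X\setminus S}$. Then $|V(t^*)|\ge|G^{r+1}B_X|(0)\ge e^{-Cr}$. Since $G(\pm1)=0$, this forces $|t^*|\le1-c$.

By maximality, $S$ consists of the $k$ points $v$ for which $|t^*-v|/(1-vt^*)$ is smallest. If $V$ had a zero within $\delta$ of $t^*$, all of $S$ would lie within $2\delta/c$ of $t^*$, which is excluded. So $V$ has constant sign on $|t-t^*|\le\delta$. Moreover, $|V'/V|\le Cr/\delta$ on $|t-t^*|\le\delta/2$, and therefore $|V|\ge|V(t^*)|/2$ on $|t-t^*|\le r^{-2}$.

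With $T_D$ the Chebyshev polynomial of degree $D$, let
$$\chi(t)=T_D\big(1+\tfrac12(\delta^2-(t-t^*)^2)\big).$$
On $[-1,1]$ we have $|\chi|\le1$ where $|t-t^*|\ge\delta$, and $\chi\ge1$ elsewhere. For $|t-t^*|\le\delta/2$ we have $\chi\ge\cosh(D\delta/2)$. Hence, for large $r$,
$$\Big|\int_{-1}^1V\chi\Big|\ge|V(t^*)|\big(r^{-2}\cosh(D\delta/2)-2\big)\ge|V(t^*)| .$$
The absolute values of the coefficients of $\chi$ sum to at most $C^D$. So for some $j\le2D$,
$$\Big|\int_{-1}^1V(t)\,t^j\,dt\Big|\ge C^{-D}|V(t^*)|.\tag{16}$$

To restore the zeros, let $P(v_1,\dots,v_k)$ be affine in each variable, and let $P_0$ be its coefficient of $v_1\cdots v_k$. For $\tau>0$, the subset of $[-1,1]^k$ where $|P|<\tau^k|P_0|$ has measure at most $k2^k\tau$. Indeed, put $P_i=\partial_{i+1}\cdots\partial_kP$. On that subset $|P_i|<\tau|P_{i-1}|$ for some $i$, and this confines $v_i$ to an interval of length $2\tau$.

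Take $\tau=e^{-\sqrt r}$, and count the pairs $(j,S)$, with $j\le2D$ and $S$ any $k$-point subset of $X$, for which
$$\Big|\int_{-1}^1G^{r+1}B_{X\setminus S}\,t^j\prod_{v\in S}(t-v)\,dt\Big|<\tau^k\Big|\int_{-1}^1G^{r+1}B_{X\setminus S}\,t^j\,dt\Big|.$$
By the multivariate Mecke formula [10], the expected count is obtained by replacing $X\setminus S$ by $X$ and integrating the points of $S$ against the intensity. It is thus at most $(2D+1)(Cr)^kk2^k\tau$, which tends to 0.

Consequently, with $\mathbb P'$-probability tending to 1, the pair in (16) is not counted. Since $\tau^kC^{-D}=e^{-o(r)}$, the function
$$h(\zeta)=\zeta^jB_{X\setminus S}(\zeta)\prod_{v\in S}(\zeta-v)$$
satisfies the second inequality in (15), and it vanishes on $X$. It is analytic and bounded by $C3^k$ on $|\zeta|\le1+r^{-4}$, so Cauchy's estimates give the first inequality. $\square$

**Proof of Theorems 1 and 2:** We begin with the upper bounds. If $f$ vanishes at the nodes, then $|f|\le\lambda\,Mf^{(r)}$. By (1), Hölder's inequality and the maximal theorem, $e_n\le C\|\lambda\|_q$. In the setting of Theorem 1, Lemma 2 gives for every $\gamma>\gamma_q$
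$$\mathbb E\|\lambda\|_q^q\le(\gamma/n)^{qr}+2K\frac rn(C/n)^{qr}=(1+o(1))(\gamma/n)^{qr}.\tag{17}$$
Markov's inequality now yields the upper bound.

In the periodic case we use two classical inequalities (see [3]). By the Jackson–Favard inequality, for $f\in\widetilde W^r_s$ there is a trigonometric polynomial $T$ of degree at most $n$ with $\|f-T\|_s\le C(2\pi n)^{-r}$. By Nikolskii's inequality, $\|T\|_w\le Cn^{1/v-1/w}\|T\|_v$ for $0<v\le w$.

If $f$ vanishes at the nodes and $1/v=1/p+1/s$, then $\|f\|_v\le C\|\lambda\|_p$. For $v\le w\le s$ it follows that
$$\|f\|_w\le Cn^{1/v-1/w}\big(\|\lambda\|_p+(2\pi n)^{-r}\big).\tag{18}$$
Take $w=1$ and $p\le q$, so that the power of $n$ is $1/p-1/q$. Since $\gamma_p\ge1/\pi$, Lemma 2 and Markov's inequality give the upper bound (3). For $\beta=0$ take $p=q$.

We turn to the lower bounds. If $\beta<\infty$, choose $p\in(0,q]$ and $\varepsilon>0$ with $\beta(H_p+p\varepsilon)<1$. If $\beta=\infty$, take $p=0$. Put $n'=(1+\varepsilon)n$. The nodes can be coupled with a Poisson process of rate $n'$ that contains them with probability tending to 1.

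Place $\lfloor n'/(2Lr)\rfloor$ non-overlapping blocks of length $2Lr/n'$ in $[0,1]$, with centers $x_i$. Call a block *good* if, after rescaling, the event in Lemma 3(b) occurs in it, with a function $h^{(i)}$. The number $N$ of good blocks is binomial, and its mean tends to infinity. Hence, with probability tending to 1,
$$N/n'\ge\exp\{-r(H_p+p\varepsilon+o(1))\}.\tag{19}$$
The function
$$f_0(x)=(n')^{-r}\sum_{i\text{ good}}f_{h^{(i)}}\big(n'(x-x_i)\big)$$
vanishes at the nodes and at 0 and 1, and has a periodic $C^r$ extension. It satisfies
$$J:=\int_0^1f_0\ge N(n')^{-r-1}e^{r(a_p-\varepsilon)},\qquad\|f_0^{(r)}\|_s\le(2LrN/n')^{1/s}.\tag{20}$$
By (1), (19) and (20), with probability tending to 1,
$$\log(n\,e_n^{1/r})\ge a_p-H_p/q-O(\varepsilon).$$

For $p=0$ the main term is $\log\gamma_0=\log\gamma_q(\infty)$. For $p>0$ it equals $\log\gamma_p+H_p(1/p-1/q)$. Let $\varepsilon\to0$, and let $p$ increase to $p^*=\sup\{p\le q:\beta H_p<1\}$. Either $p^*=q$ or $H_{p^*}=1/\beta$. In both cases the limit is at least $\log\gamma_q(\beta)$. $\square$

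**Proof of Theorem 3:** For the upper bound we use the standard control variate construction, as in [8]. Let $n_1=\lceil(1-\varepsilon)n\rceil$. Among the functions in $\mathcal F$ that agree with $f$ at $U_1,\dots,U_{n_1}$, let $\hat f$ minimize $\|\hat f^{(r)}\|_2$. Put
$$I_n=\int_0^1\hat f(x)\,dx+\frac1{n-n_1}\sum_{i>n_1}(f-\hat f)(U_i).$$
Given the first $n_1$ nodes, $I_n$ is unbiased, with variance at most $\|f-\hat f\|_2^2/(n-n_1)$.

The function $(f-\hat f)/2$ belongs to $\mathcal F$ and vanishes at those nodes. Let $\gamma_2(\beta)<\gamma'<\gamma$. Apply (17) with $q=2$, or (18) with $s=\infty$, $w=2$ and $p\le2$. It follows that, with probability tending to 1, $\|f-\hat f\|_2\le(\gamma'/n_1)^r$ for all $f\in\mathcal F$. If $\gamma'<(1-\varepsilon)\gamma$, Chebyshev's inequality shows that (4) tends to 0.

For the lower bound we use the blocks of the previous proof, with $q=2$, and choose $f$ at random. Let $Z=(Z_{ij})$ have independent coordinates with density $\cos^2(\pi z/2)$ on $[-1,1]$, independent of everything else. Put
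$$f(x)=(n')^{-r}\sum_{\text{all }i}f_{h[i]}\big(n'(x-x_i)\big),\qquad h[i](\zeta)=\sum_{j\ge0}\frac{Z_{ij}\,\zeta^j}{(j+2)^2}.$$
Then $f\in\mathcal F$ by Lemma 3(a). The square root of the density has a derivative of $L_2$-norm $\pi/2$. By subadditivity of the squared Hellinger distance, translation by $d\in\ell_2$ changes the law of $Z$ by at most $2\|d\|_2$ in total variation.

Condition on the nodes and the Poisson process, on the event that the coupling succeeds and (19) holds. Let $d_{ij}=(j+2)^2h^{(i)}_j$ for good blocks and $d_{ij}=0$ otherwise, so that $\|d\|_2\le\sqrt N$. Replacing $Z$ by $Z+td$ adds $tf_0$ to $f$. This leaves the observations unchanged and adds $tJ$ to $I$.

Put $\Delta=\gamma^rn^{-r-1/2}$ and $t=3\Delta/J$, and let $A$ be the set of values of $Z$ for which $|I_n-I|\le\Delta$. The sets $A+ltd$, $l=0,1,\dots$, are disjoint. For every integer $k\ge1$, the conditional probability of $A$ is therefore at most
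$$\frac1k+\frac{6k\Delta\sqrt N}J.$$
By (19) and (20),
$$J/\sqrt N\ge n^{-r-1/2}\exp\{r(a_p-H_p/2-O(\varepsilon))\}.$$
If $\gamma<\gamma_2(\beta)$, we can choose $p$ and $\varepsilon$ as in the previous proof so that $\Delta\sqrt N/J\to0$. Hence $\mathbb P(|I_n-I|\le\Delta)\to0$ for the random integrand. The supremum in (4) is at least the average over $f$, so it tends to 1. $\square$
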